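\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\set}[2]{\left\{ #1 \,\middle|\, #2 \right\}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Gabor phase retrieval of bandlimited functions on sparse power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

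\begin{abstract}
The known uniqueness theorems for Gabor phase retrieval of bandlimited functions on a product set need one factor to be so dense that the spectrogram can be recovered on whole lines. We show that both factors may be sparse, and we find the exact trade-off on the scale of powers. Let $\alpha,\beta \geq 1$, $a,b,B>0$ and $p \in [1,\infty]$. The Gabor transform magnitudes at the points $(aj^\alpha,bk^\beta)$, $j,k \in \bbN$, determine all functions with Fourier transform in $L^p([-B,B])$ up to global phase if and only if $1/\alpha+1/\beta \geq 1$ and, in case $\alpha$ is an integer, $a \leq 1/(4B)$. In particular, the lattice $(4B)^{-1}\bbZ\times\bbZ$ can be thinned to the perfect squares in both coordinates. No product set whose factors have counting functions $O(r^s)$ and $O(r^t)$ with $s+t<1$ gives uniqueness.
\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of $f \in L^p(\bbR)$, $p \in [1,\infty]$, is
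\[
\calG f(x,\omega) := \int_\bbR f(t)\phi(t-x)\rme^{-2\pi\rmi t\omega}\dd t, \qquad \phi(t) := 2^{1/4}\rme^{-\pi t^2}.
\]
Sampled Gabor phase retrieval asks for the recovery of $f$ from the values of $\abs{\calG f}$ on a discrete set $S \subset \bbR^2$. These values do not see a constant phase factor, so we say that $S$ \emph{determines} a space of functions if any two of its elements with $\abs{\calG f}=\abs{\calG g}$ on $S$ satisfy $f=\rme^{\rmi\vartheta}g$ for some $\vartheta\in\bbR$.

No lattice determines $L^2(\bbR)$ \cite{AW}, although suitable square-root lattices \cite{GLsqrt}, unions of perturbed lattices \cite{GLR} and uniformly discrete sets \cite{DGLT} do. Much less is needed for the Paley--Wiener spaces
\[
\PW_B^p := \set{\calF \varphi}{\varphi \in L^p([-B,B])}.
\]
Grohs and Liehr \cite{GL} proved that $(4B)^{-1}\bbZ\times\bbZ$ determines $\PW_B^4$. Our starting point is the extension by Wellershoff \cite[Theorem~3.1]{W}: for every $p\in[1,\infty]$, a product $X\times\Omega$ determines $\PW_B^p$ if $X$ is uniformly discrete with lower uniform density above $4B$ and $\Omega$ satisfies the M\"untz condition $\sum_{\omega\in\Omega\setminus\{0\}}\abs{\omega}^{-1}=\infty$. He later showed that, for $X=(4B)^{-1}\bbZ$ and $p=2$, two frequencies are enough \cite{Wbins}.

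These three theorems first recover $\abs{\calG f}$ on whole lines by a linear uniqueness theorem, as does the related result on parallel rays in \cite{Wdense}. To our knowledge, no product set has been shown to determine $\PW_B^p$ unless one of its factors satisfies at least the M\"untz condition. We ask how far both factors can be thinned at the same time. Here is a special case of the answer, stated for compactly supported functions.

\begin{theorem}\label{thm:simple}
Let $p\in[1,\infty]$, $B>0$ and $0<a\leq\tfrac{1}{4B}$. For $f,g\in L^p([-B,B])$, the following are equivalent:
\begin{enumerate}
\item $f=\rme^{\rmi\vartheta}g$ for some $\vartheta\in\bbR$,
\item $\abs{\calG f(k^2,aj^2)}=\abs{\calG g(k^2,aj^2)}$ for all $j,k\in\bbN$.
\end{enumerate}
This becomes false if either exponent $2$ is replaced by a larger number.
\end{theorem}

Our main result, Theorem~\ref{thm:main}, decides for every \emph{power grid}
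\begin{equation}\label{eq:grid}
\Lambda := \set{(aj^\alpha,bk^\beta)}{j,k\in\bbN}, \qquad \alpha,\beta\geq1,\quad a,b>0,
\end{equation}
whether it determines $\PW_B^p$. The threshold is $1/\alpha+1/\beta=1$, and it is attained. The only other obstruction is that the sampling times lie in a progression with step larger than $1/(4B)$. For instance, the points $(j^{3/2},k^3)$ determine $\PW_B^p$ for all bandwidths at once.

The negative statements follow from classical constructions and from the examples in \cite{AW}. The work lies in showing that they are sharp. If $\alpha,\beta>1$, then every line carries only $O(r^\theta)$ points of $\Lambda$ of modulus at most $r$, with $\theta<1$, so that the reduction to lines is not available. We work instead on small discs far from the origin, with functions taken modulo exponentially small errors.

Some ingredients have well-known antecedents. Composing the reflections in two lines is a standard device in phase retrieval \cite{Jaming,Wbins}. Forming a field of moderate modulo negligible quantities is an idea from non-standard asymptotics \cite{LR}. We also use the classical observation that a small finite difference of an integer sequence must vanish.

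\paragraph{Outline} Section~\ref{sec:prelim} recalls the growth properties of Paley--Wiener functions, sets up the field in which we calculate, and finds discs on which a Paley--Wiener function is an exponential times a moderate factor. Section~\ref{sec:main} contains the main result, the counterexamples and the rigidity lemma on which uniqueness rests (Lemma~\ref{lem:rigidity}).

\paragraph{Notation} We write $\calF\varphi(z)=\int\varphi(t)\rme^{-2\pi\rmi tz}\dd t$ and $\bbN=\{1,2,\dots\}$. The point $(x,\omega)$ is identified with $x+\rmi\omega$. The \emph{rows} of $\Lambda$ are horizontal and its \emph{columns} are vertical. The open disc with centre $z$ and radius $r$ is $D(z,r)$, and $\abs{Z}$ is the cardinality of a finite set. Zeros are counted with multiplicity. The symbols $\lesssim$ and $\asymp$ hide constants independent of the large parameter $R$. Finally, $\bbZ_\alpha:=\bbZ$ if $\alpha$ is an integer, and $\bbZ_\alpha:=\{0\}$ otherwise.

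\section{Preliminaries}\label{sec:prelim}

\subsection{The Paley--Wiener spaces}

The elements of $\PW_B^p$ are entire functions, and $\PW_B^\infty\subset\PW_B^p\subset\PW_B^1$. For $f\in\PW_B^p$, put $F(z):=\int_\bbR\overline{f(t)}\phi(z-t)\dd t$. Expanding the exponent gives
\begin{equation}\label{eq:dictionary}
\abs{\calG f(x,\omega)}=\rme^{-\pi\omega^2}\abs{F(x+\rmi\omega)}.
\end{equation}
The map $f\mapsto F$ is a conjugate-linear bijection of $\PW_B^p$, because $\calF\phi=\phi$ is bounded above and below on $[-B,B]$. Hence $S$ determines $\PW_B^p$ precisely when functions $F\in\PW_B^p$ are determined up to global phase by $\abs{F}$ on $S\subset\bbC$.

Let $\Phi=\calF\varphi\in\PW_B^1$ be nonzero and put $\tau_\Phi:=2\pi\max\operatorname{supp}\varphi$. An integrable function cannot be supported in one point, so
\begin{equation}\label{eq:type}
-2\pi B<\tau_\Phi\leq2\pi B.
\end{equation}
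We need two classical facts about functions of exponential type which are bounded on $\bbR$; see \cite[Chapters~6 and~7]{Boas} or \cite[Lectures~14--16]{Levin}. First,
\begin{equation}\label{eq:rays}
\limsup_{r\to\infty}\frac{\log\abs{\Phi(r\rme^{\rmi\theta})}}{r}=\tau_\Phi\sin\theta,\qquad 0<\theta<\pi,
\end{equation}
and the limit exists for almost every $\theta$. Second, let $w$ run through the zeros of $\Phi$ in the upper half-plane. The measure
\[
m_\Phi:=\sum_w(\Im w)\,\delta_w+\bigl\lvert\log\abs{\Phi(t)}\bigr\rvert\dd t
\]
satisfies $\int(1+\abs{\zeta})^{-2}\dd m_\Phi(\zeta)<\infty$, and the Nevanlinna factorisation gives
\begin{equation}\label{eq:nevanlinna}
\frac{\Phi'(z)}{\Phi(z)}=-\rmi\tau_\Phi+\sum_w\left(\frac1{z-w}-\frac1{z-\overline w}\right)+\frac1{\pi\rmi}\int_\bbR\frac{\log\abs{\Phi(t)}}{(t-z)^2}\dd t
\end{equation}
for $\Im z>0$.

\begin{lemma}\label{lem:wronskian}
Let $U,V\in\PW_B^1$ be linearly independent and let $W:=U'V-UV'\in\PW_{2B}^1$. Then $c:=2\tau_V-\tau_W$ satisfies $\abs{c}<4\pi B$.
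\end{lemma}

\begin{proof}
We have $\tau_W\leq\tau_U+\tau_V$, so that $c\geq\tau_V-\tau_U>-4\pi B$. Suppose that $c>0$, and choose a ray on which the limit in \eqref{eq:rays} exists for $V$ and $W$. On this ray, $(U/V)'=W/V^2$ has modulus $\rme^{-(c\sin\theta+o(1))r}$. Thus $U/V$ tends to a constant $A$ with an error of at most $\rme^{-(c\sin\theta+o(1))r}$. Applying \eqref{eq:rays} to $U-AV\neq0$ gives $\tau_{U-AV}\leq\tau_V-c$, and \eqref{eq:type} yields $c<4\pi B$.
\end{proof}

\subsection{Moderate and negligible functions}

Let $R$ run through a sequence tending to infinity. Suppose that a point $z_0$ and positive numbers $\rho,N$ are attached to every $R$, with
\begin{equation}\label{eq:scales}
z_0\in D\bigl((1+\rmi)R,R/8\bigr),\qquad \log R=o(N),\qquad N\leq\rho=o(R).
\end{equation}
For fixed $r>0$, we abbreviate $D_r:=D(z_0,r\rho)$. The functions and numbers below depend on $R$ unless they are called fixed.

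To avoid repeated passage to subsequences, we fix a free ultrafilter on the sequence. Limits and the symbols $o$ and $O$ refer to this ultrafilter, and statements need only hold for a set of $R$ belonging to it. In particular, every real sequence has a limit in $[-\infty,\infty]$.

A holomorphic function $P$ on $D_r$ is \emph{moderate} there if $\sup_{D_r}\abs{P}\leq\rme^{o(N)}$. It is \emph{negligible} there if $\sup_{D_r}\abs{P}\leq\rme^{-\delta N}$ for a fixed $\delta>0$. If no disc is named, we mean that the property holds for some fixed $r$. The same words are used for constants. By \eqref{eq:scales}, every fixed power of $R$ is moderate.

\begin{lemma}\label{lem:moderate}
Let $P$ be moderate on $D_r$ and not negligible, and fix $0<s'<s<r$.
\begin{enumerate}
\item $P$ has $o(N)$ zeros in $D_s$.
\item The averages of $\bigl\lvert\log\abs{P}\bigr\rvert$ and $\abs{P'/P}$ over $D_s$ are $o(N)$ and $o(N/\rho)$, respectively.
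\item $\abs{P}\geq\rme^{-o(N)}$ on some circle about $z_0$ with radius in $(s'\rho,s\rho)$.
\item If $\Gamma\subset D_s$ consists of collinear points at mutual distances $\gtrsim\rho/N$, then $\abs{P}\geq\rme^{-o(N)}$ at all but $o(N)$ points of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $P$ is not negligible, there is $z_1\in D_s$ with $\log\abs{P(z_1)}=o(N)$. Fix $s<s_1<s_2<r$. Let $w_1,\dots,w_n$ be the zeros of $P$ in $D_{s_2}$ and let $\Pi$ be their Blaschke product for the disc $D_r$. We have $\abs{P}\leq\abs{\Pi}\sup_{D_r}\abs{P}$, and at $z_1$ every factor of $\Pi$ has modulus at most a fixed number below one. Therefore $n=o(N)$, which is item~1.

The function $\log\sup_{D_r}\abs{P}-\log\abs{P/\Pi}$ is nonnegative and harmonic on $D_{s_2}$, and it is $o(N)$ at $z_1$. By Harnack's inequality, it is $o(N)$ on $D_{s_1}$. It follows that
\[
P(z)=\rme^{\chi(z)}\prod_{j=1}^n\frac{z-w_j}{\rho},
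\]
where $\Re\chi=o(N)$ on $D_{s_1}$, and hence $\chi'=o(N/\rho)$ on $D_s$. Item~2 follows since $\log\abs{z}$ and $1/\abs{z}$ are locally integrable in the plane. For item~3, note that the average of $\sum_j\log^-\bigl\lvert t-\abs{w_j-z_0}/\rho\bigr\rvert$ over $t\in(s',s)$ is $O(n)$.

For item~4, discard the $O(n)$ points of $\Gamma$ within distance $\rho/N$ of some $w_j$. For each $j$, the sum of $\log^+(\rho/\abs{z-w_j})$ over the remaining points is at most a constant times $\sum_{l\leq CN}\log^+(CN/l)=O(N)$, with $C$ fixed. The sum of $\log^-\abs{P}$ over these points is therefore $o(N^2)$, and Chebyshev's inequality finishes the proof.
\end{proof}

The moderate functions form a ring, in which we identify a function with its restrictions to smaller discs $D_s$. The negligible ones form an ideal, which is prime by item~2. We let $\bbK$ be the field of fractions of the quotient ring.

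An element of $\bbK$ is thus represented by a meromorphic function $u=P/Q$, where $P,Q$ are moderate and $Q$ is not negligible. By item~2, the following holds on a sufficiently small disc $D_s$, outside a set of relative area $o(1)$:
\begin{equation}\label{eq:dichotomy}
\abs{u}=\rme^{o(N)}\ \text{ if }u\neq0\text{ in }\bbK,\qquad \abs{u}\leq\rme^{-\delta N}\ \text{ if }u=0\text{ in }\bbK.
\end{equation}
Differentiation, translations by $o(\rho)$ and the reflection
\[
P^*(z):=\overline{P(\overline z+2\rmi\Im z_0)}
\]
preserve moderate and negligible functions. Hence they act on $\bbK$.

\begin{lemma}\label{lem:calculus}
Let $u\in\bbK$.
\begin{enumerate}
\item If $u'=0$, then $u$ is represented by a moderate constant.
\item If $u(\cdot+\eta)=u$ for complex numbers $\eta$ with $R^{-1}\lesssim\abs{\eta}\lesssim1$, then $u'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=P/Q$, so that $u'=H/Q^2$ with $H=P'Q-PQ'$.

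Suppose that $H$ is negligible. Item~3 of Lemma~\ref{lem:moderate} gives a circle of radius $\asymp\rho$ on which $\abs{u}\leq\rme^{o(N)}$ and $\abs{u'}\leq\rme^{-\delta N}$. If $C$ is a value of $u$ on this circle, then $P-CQ$ is exponentially small on the circle, and hence inside it. This proves item~1.

Suppose now that $H$ is not negligible. The average of $\abs{u''/u'}=\abs{H'/H-2Q'/Q}$ over a small disc $D_s$ is $o(N/\rho)=o(1)$. By Fubini's theorem, the integral of $\abs{u''/u'}$ along $[z,z+\eta]$ is $o(1)$ for all $z\in D_{s/2}$ outside a set of relative area $o(1)$. On such a segment, $u'$ has no zeros or poles and equals $(1+o(1))u'(z)$. Consequently,
\[
u(z+\eta)-u(z)=(1+o(1))\,\eta\,u'(z).
\]
By \eqref{eq:dichotomy}, the left-hand side is nonzero in $\bbK$. This proves item~2.
\end{proof}

We also record an arithmetic fact. A real number is called \emph{almost an integer} if its distance to $\bbZ$ is negligible.

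\begin{lemma}\label{lem:integers}
Fix $\alpha\geq1$ and an integer $L\geq2\alpha+3$. Let $j_0\asymp R^{1/\alpha}$ be an integer, and let $\gamma=o(1)$, $\lambda=O(R)$ and $\sigma$ be real. Suppose that
\[
\psi(j):=\gamma j^{2\alpha}+\lambda j^\alpha+\sigma
\]
is almost an integer for $j=j_0,\dots,j_0+L-1$. Then $\gamma$ and $\operatorname{dist}(\lambda,\bbZ_\alpha)$ are negligible.
\end{lemma}

\begin{proof}
Let $\Delta$ be the forward difference and let $(t)_k:=t(t-1)\cdots(t-k+1)$. The $k$-th difference of $j^t$ at $j_0$ is $(1+o(1))(t)_kj_0^{t-k}$. Take $k:=\lfloor2\alpha\rfloor+1$. Since $\lambda=O(j_0^\alpha)$, the numbers $\Delta^k\psi(j_0)$ and $\Delta^{k+1}\psi(j_0)$ tend to zero. They are almost integers, so they are negligible.

If $2\alpha\notin\bbZ$, multiply them by $j_0^k$ and $j_0^{k+1}$. We obtain a linear system for $(\gamma j_0^{2\alpha},\lambda j_0^\alpha)$ with negligible right-hand side. Its matrix converges to one with determinant $-\alpha(2\alpha)_k(\alpha)_k\neq0$. Hence $\gamma$ and $\lambda$ are negligible.

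Now let $2\alpha\in\bbZ$. If $\alpha\notin\bbZ$, then $\Delta^k$ annihilates $j^{2\alpha}$ while $(\alpha)_k\neq0$, so that $\lambda$ is negligible. Whether or not $\alpha\in\bbZ$, it follows that $\Delta^{2\alpha}\psi(j_0)$ differs negligibly from $(2\alpha)!\,\gamma=o(1)$. Therefore $\gamma$ is negligible.

Finally, if $\alpha\in\bbZ$, then the polynomial $\lambda j^\alpha+\sigma$ is almost an integer at $\alpha+1$ consecutive integers. By Newton's interpolation formula, its values at $0$ and $1$ are combinations of these values with integer coefficients of size $R^{O(1)}$. Their difference $\lambda$ is thus almost an integer.
\end{proof}

\subsection{Discs adapted to a power grid}

Near $z_0$, neighbouring columns of the grid \eqref{eq:grid} are $\asymp R^{1-1/\alpha}$ apart, and neighbouring rows are $\asymp R^{1-1/\beta}$ apart. Let $d_-$ be the smaller and $d_+$ the larger of these two powers of $R$. We call the data $(R,z_0,\rho,N)$ \emph{adapted} to $\Lambda$ if \eqref{eq:scales} holds and
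\[
\rho/N=d_-,\qquad d_+=o(\rho).
\]
Every disc of radius $\asymp\rho$ in $D_1$ then contains $\asymp N$ consecutive points of a row (if $\alpha\leq\beta$) or of a column (if $\alpha\geq\beta$). The next lemma is the only place where the condition on $1/\alpha+1/\beta$ enters the proof of uniqueness.

\begin{lemma}\label{lem:discs}
Let $1/\alpha+1/\beta\geq1$ and let $V,W\in\PW_{2B}^1$ be nonzero. There are data adapted to $\Lambda$ such that, for $\Phi\in\{V,W\}$,
\[
\Phi=\rme^{\ell_\Phi}Q_\Phi\quad\text{on }D_1,
\]
where $\ell_\Phi$ is a polynomial of degree at most one with $\ell_\Phi'\to-\rmi\tau_\Phi$, and $Q_\Phi$ is moderate on $D_1$ and not negligible.
\end{lemma}

\begin{proof}
We first choose the scales. Let $m:=m_V+m_W$ and
\[
\epsilon=\epsilon(R):=R\int\frac{\dd m(\zeta)}{(R+\abs{\zeta})^3}.
\]
Since $\sum_{k\geq1}2^k(2^k+t)^{-3}\lesssim(1+t)^{-2}$, the series $\sum_k\epsilon(2^k)$ converges. Hence there is a sequence $R\to\infty$ along which $\epsilon\log R\to0$. Set
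\[
M:=\min\bigl\{(\epsilon^{-1}\log R)^{1/2},\log^2R\bigr\},\qquad \rho:=Md_+,\qquad N:=\rho/d_-.
\]
Then $\log R=o(M)$, $M\leq N\leq\rho=o(R)$ and $\epsilon M\to0$. The hypothesis on the exponents says that $d_-d_+\leq R$. It gives
\begin{equation}\label{eq:count}
\frac{\epsilon\rho^2}{R}=\epsilon M\,\frac{d_-d_+}{R}\,N=o(N).
\end{equation}

Next, we choose the centre. Let $Z$ consist of the zeros of $\Phi$ in $D((1+\rmi)R,R/2)$. By the definition of $\epsilon$, we have $\abs{Z}\lesssim\epsilon R$. On $D((1+\rmi)R,R/4)$, formula \eqref{eq:nevanlinna} takes the form
\[
\frac{\Phi'(z)}{\Phi(z)}=-\rmi\tau_\Phi+\sum_{w\in Z}\frac1{z-w}+E(z),
\]
with
\[
\abs{E}\lesssim\int\frac{\dd m(\zeta)}{(R+\abs{\zeta})^2}=o(1),\qquad \abs{E'}\lesssim\frac\epsilon R.
\]
Indeed, a zero $w\notin Z$ contributes $2\rmi\Im w/((z-w)(z-\overline w))$ to $E$, and $\abs{z-\overline w}\geq\abs{z-w}\gtrsim R+\abs{w}$. A zero $w\in Z$ contributes $-1/(z-\overline w)$, and $\abs{z-\overline w}\asymp\Im w\asymp R$. In the integral in \eqref{eq:nevanlinna}, we have $\abs{t-z}\gtrsim R+\abs{t}$.

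Consider the following conditions on $z_0\in D((1+\rmi)R,R/8)$, in which $Z'$ denotes the set of $w\in Z$ with $\abs{z_0-w}>2\rho$:
\begin{gather*}
\sum_{w\in Z}\frac1{\abs{z_0-w}}\leq C\epsilon,\qquad
\Bigl\lvert\sum_{w\in Z'}\frac1{(z_0-w)^2}\Bigr\rvert\leq\frac{C\epsilon}R,\\
\sum_{w\in Z}\frac{\rho^3}{(\rho+\abs{z_0-w})^3}\leq\frac{C\epsilon\rho^2}R.
\end{gather*}
Each fails on a set of area $O(R^2/C)$. For the first and the third, this is Chebyshev's inequality. For the second, we use the Calder\'on--Zygmund weak type estimate for truncated singular integrals \cite[Chapter~II, \S4]{Stein}. Applied to approximations of point masses, it shows that the second sum exceeds $\lambda$ in modulus on a set of area $O(\abs{Z}/\lambda)$, uniformly in $\rho$. With $C$ large and fixed, we can thus choose $z_0$ so that all three conditions hold for both $V$ and $W$.

For $z\in D_1$ and $w\in Z'$, we have
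\[
\frac1{z-w}=\frac1{z_0-w}-\frac{z-z_0}{(z_0-w)^2}+O\left(\frac{\rho^2}{\abs{z_0-w}^3}\right).
\]
Consequently,
\[
\frac{\Phi'(z)}{\Phi(z)}=\mu_\Phi+\sum_{w\in Z\setminus Z'}\frac1{z-w}+O\left(\frac{\epsilon\rho}R\right),
\]
where $\mu_\Phi:=-\rmi\tau_\Phi+E(z_0)+\sum_{w\in Z'}(z_0-w)^{-1}\to-\rmi\tau_\Phi$. By the third condition and \eqref{eq:count}, $\abs{Z\setminus Z'}=o(N)$. Integrating and using \eqref{eq:count} again, we obtain $\Phi=\rme^{\ell_\Phi}Q_\Phi$ with $\ell_\Phi'=\mu_\Phi$ and
\[
Q_\Phi(z)=\rme^{\chi(z)}\prod_{w\in Z\setminus Z'}\frac{z-w}\rho,\qquad \sup_{D_1}\abs{\chi}=o(N).
\]
This function is moderate on $D_1$. It is not negligible because the supremum of the product over $D_s$ is at least $s^{\abs{Z\setminus Z'}}$.
\end{proof}

\section{Main results}\label{sec:main}

We can now classify the power grids which determine a Paley--Wiener space. The answer depends neither on $p$ nor on $b$.

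\begin{theorem}[Main result]\label{thm:main}
Let $p\in[1,\infty]$, $\alpha,\beta\geq1$ and $a,b,B>0$. The following are equivalent:
\begin{enumerate}
\item the grid $\Lambda=\set{(aj^\alpha,bk^\beta)}{j,k\in\bbN}$ determines $\PW_B^p$,
\item $\frac1\alpha+\frac1\beta\geq1$ and, if $\alpha$ is an integer, $a\leq\frac1{4B}$.
\end{enumerate}
\end{theorem}

We start with the two obstructions. The first is a classical multiplier construction, and the second is a bandlimited form of the examples in \cite{AW,Wdense}.

\begin{lemma}\label{lem:obstructions}
A set $S\subset\bbR^2$ determines none of the spaces $\PW_B^p$, $p\in[1,\infty]$, in either of the following cases:
\begin{enumerate}
\item $\abs{S\cap D(0,r)}=O(r^\theta)$ as $r\to\infty$, for some $\theta\in(0,1)$,
\item $S\subset a\bbZ\times\bbR$ with $a>\frac1{4B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, the canonical product $\Pi$ with zero set $S$ satisfies $\log\abs{\Pi(z)}\leq C(1+\abs{z}^\theta)$. Fix $\theta'\in(\theta,1)$. By Ingham's theorem \cite{Ingham}, there is a nonzero $\psi\in\PW_B^\infty$ with $\psi(x)=O(\exp(-\abs{x}^{\theta'}))$ on $\bbR$. The product $\Pi\psi$ has exponential type at most $2\pi B$ and decays rapidly on $\bbR$. By the Paley--Wiener theorem, it belongs to $\PW_B^\infty$. It has the same modulus on $S$ as the zero function.

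In the second case, take a nonzero $\psi\in\PW^\infty_{B-1/(4a)}$ and set
\begin{equation}\label{eq:example}
F_\pm(z):=\psi(z)\left(\cos\frac{\pi z}{2a}\pm\sin\frac{\pi z}{2a}\right).
\end{equation}
These are linearly independent elements of $\PW_B^\infty$, and
\[
\abs{F_+(z)}^2-\abs{F_-(z)}^2=2\abs{\psi(z)}^2\sin\frac{\pi\Re z}a
\]
vanishes on $S$. In both cases we conclude by \eqref{eq:dictionary}.
\end{proof}

The exponential $\rme^{\nu z}$ is real on $\Lambda$ whenever $\nu$ belongs to the discrete group
\[
\Lambda^\circ:=\frac\pi b\,\bbZ_\beta+\rmi\,\frac\pi a\,\bbZ_\alpha.
\]
On an adapted disc, moderate factors give no further examples.

\begin{lemma}[Local rigidity]\label{lem:rigidity}
Let $(R,z_0,\rho,N)$ be adapted to $\Lambda$. Let $\ell$ be a polynomial of degree at most one with $\mu:=\ell'=O(1)$, and let $P,Q$ be moderate on $D_{1/4}$ and not negligible. If $\rme^\ell P\overline Q$ is real on $\Lambda\cap D_{1/4}$, then there is $\nu\in\Lambda^\circ$ with $\nu-\mu\to0$ such that
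\[
\mu+\frac{P'}P-\frac{Q'}Q=\nu\quad\text{in }\bbK.
\]
\end{lemma}

\begin{proof}
Replacing each function $P(z)$ by $\overline{P(\rmi\overline z)}$ exchanges rows and columns, and replaces $\mu,\nu$ by $-\rmi\overline\mu,-\rmi\overline\nu$. The statement is invariant under this operation, so we may assume that $\alpha\leq\beta$. The columns are then $\asymp\rho/N$ apart.

Put $u:=P'/P-Q'/Q$. Let $\omega_j=b(k_0+j)^\beta$, $j=1,2,\dots$, be the heights of the successive rows above $z_0$, and set $s_j:=\omega_j-\Im z_0$. For fixed $j$, we have $s_j=o(\rho)$. Hence the commuting translations $T_jP(z):=P(z+\rmi s_j)$ are automorphisms of $\bbK$. Note that $(T_jP)^*=T_j^{-1}P^*$.

\emph{Step 1: any three rows give a difference equation.} Define
\[
E_j:=\rme^{\rmi s_j\Re\mu}\,(T_jP)\,(T_jQ)^*.
\]
Let $z\in D_{1/8}$ be a point at which a column crosses the horizontal line through $z_0$. Then $z+\rmi s_j\in\Lambda$, and $\rme^{\ell(z)}E_j(z)$ is a positive multiple of $(\rme^\ell P\overline Q)(z+\rmi s_j)$. It is therefore real, and so is $E_j(z)\overline{E_1(z)}$.

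Thus $E_jE_1^*-E_j^*E_1$, which is moderate on $D_{1/5}$, has $\gtrsim N$ zeros in $D_{1/8}$. By item~1 of Lemma~\ref{lem:moderate}, it is negligible. This means that $E_j/E_j^*\in\bbK$ does not depend on $j$. Its logarithmic derivative is $v:=T_ju-T_j^{-1}u^*$, whence
\[
T_j^2u-T_jv-u^*=0.
\]
Eliminating $v$ and $u^*$ from three of these equations, we find
\begin{equation}\label{eq:vandermonde}
(T_j-T_k)(T_j-T_l)(T_k-T_l)\,u=0
\end{equation}
for all fixed $j,k,l$.

\emph{Step 2: a derivative of $u$ vanishes.} The translations in \eqref{eq:vandermonde} may be too long for Lemma~\ref{lem:calculus}, so we combine them into short ones. Let $\kappa:=\lceil\beta\rceil$ and $J:=2\kappa+1$. For $I\subset\{1,\dots,J\}$ with $\abs{I}=\kappa+1$, define
\[
n_{I,j}:=\frac{J!}{\prod_{l\in I\setminus\{j\}}(j-l)},\qquad j\in I.
\]
These are integers, since the denominator divides $(j-1)!\,(J-j)!$. Up to the factor $J!$, they are the coefficients of a divided difference of order $\kappa$. Hence $\sum_{j\in I}n_{I,j}=0$, and the mean value theorem for divided differences gives
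\[
\eta_I:=\sum_{j\in I}n_{I,j}s_j=J!\,b\binom\beta\kappa\xi^{\beta-\kappa}
\]
for some $\xi\asymp R^{1/\beta}$. As $-1<\beta-\kappa\leq0$ and $\binom\beta\kappa>0$, we have $R^{-1}\lesssim\eta_I\lesssim1$.

The ring $\bbC[t_1^{\pm1},\dots,t_J^{\pm1}]$ acts on $\bbK$ through $t_j\mapsto T_j$. Let $\mathfrak a$ be the ideal generated by all products $(t_j-t_k)(t_j-t_l)(t_k-t_l)$. By \eqref{eq:vandermonde}, it annihilates $u$. At a common zero of $\mathfrak a$, the $2\kappa+1$ coordinates take at most two values, so that $\kappa+1$ of them coincide. The Laurent polynomial
\[
\prod_I\Bigl(\prod_{j\in I}t_j^{n_{I,j}}-1\Bigr)
\]
therefore vanishes at every common zero of $\mathfrak a$. By Hilbert's Nullstellensatz, one of its powers belongs to $\mathfrak a$.

It follows that $u$ is annihilated by a product of $d$ operators of the form $w\mapsto w(\cdot+\rmi\eta_I)-w$, where $d\geq1$ depends only on $\beta$. These operators commute with differentiation. Applying item~2 of Lemma~\ref{lem:calculus} $d$ times, we conclude that $u^{(d)}=0$ in $\bbK$.

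\emph{Step 3: the phase is a polynomial.} By item~1 of Lemma~\ref{lem:calculus} and induction, $u=q_0'$ in $\bbK$ for a polynomial $q_0$ of degree at most $d$ with $q_0(z_0)=0$. By item~2 of Lemma~\ref{lem:moderate} and \eqref{eq:dichotomy}, we have $q_0'=o(N/\rho)$ on at least half of some disc $D_s$. Since the degree is bounded, this implies
\begin{equation}\label{eq:qzero}
q_0=o(N),\qquad q_0'=o(N/\rho),\qquad q_0''=o(N/\rho^2)\quad\text{on }D_1.
\end{equation}
In particular, $\rme^{\pm q_0}$ are moderate, and $(\rme^{-q_0}P/Q)'=0$ in $\bbK$. Hence there is a constant $C$ such that $P-C\rme^{q_0}Q$ is negligible on some $D_s$ with $s<1/4$. As $P$ is not negligible, $\log\abs{C}=o(N)$.

Fix an integer $L\geq\max\{d+1,2\beta+3\}$. There are $\asymp N$ consecutive columns which meet all the rows $\omega_1,\dots,\omega_L$ inside $D_s$. By item~4 of Lemma~\ref{lem:moderate}, $\abs{Q}\geq\rme^{-o(N)}$ at all but $o(N)$ of the intersections. We can therefore find $L$ consecutive columns $x_1,\dots,x_L$ such that this bound holds at all points $x_j+\rmi\omega_k$ with $j,k\leq L$.

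Put $q:=\ell+q_0+\log C$. At these points, $\rme^\ell P/Q$ is real, and its ratio to $\rme^q$ differs negligibly from $1$. Thus
\begin{equation}\label{eq:patch}
\pi^{-1}\Im q(x_j+\rmi\omega_k)\text{ is almost an integer for }1\leq j,k\leq L.
\end{equation}

\emph{Step 4: the polynomial is linear.} Consider the real polynomial
\begin{align*}
\Theta(x,y)&:=\Im\bigl(q(x+\rmi y)-q(x+\rmi\omega_1)-q(x_1+\rmi y)+q(x_1+\rmi\omega_1)\bigr)\\
&=\int_{x_1}^x\int_{\omega_1}^y\Re q''(\xi+\rmi\eta)\dd\eta\dd\xi.
\end{align*}
By \eqref{eq:qzero}, its values at the points $(x_j,\omega_k)$ are $o(d_-d_+N/\rho^2)=o(1)$. By \eqref{eq:patch}, they are therefore negligible. The nodes are $\gtrsim1$ apart and of size $O(R)$, and $L>d$. Lagrange interpolation in each variable shows that all coefficients of $\Theta$ are negligible.

The same then holds for $\partial_x\partial_y\Theta=\Re q''$. The real part of a complex polynomial determines its coefficients, except for the imaginary part of the constant term. Hence, up to a polynomial of degree at most $d$ with negligible coefficients,
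\[
q(z)=\rmi\gamma z^2+\lambda z+\sigma,\qquad \gamma\in\bbR,\quad\lambda,\sigma\in\bbC.
\]
The error is negligible for $\abs{z}=O(R)$. From \eqref{eq:qzero}, we get $\gamma=o(1)$ and
\begin{equation}\label{eq:slope}
2\rmi\gamma z_0+\lambda=\mu+o(1),
\end{equation}
so that $\lambda=O(R)$. Up to a negligible error,
\[
\Im q(aj^\alpha+\rmi bk^\beta)=\gamma a^2j^{2\alpha}+(a\Im\lambda)j^\alpha-\gamma b^2k^{2\beta}+(b\Re\lambda)k^\beta+\Im\sigma.
\]
We apply Lemma~\ref{lem:integers} to one row and to one column in \eqref{eq:patch}. It shows that $\gamma$ is negligible and that $\lambda$ differs negligibly from some $\nu\in\Lambda^\circ$. Therefore $\mu+u=q'=\nu$ in $\bbK$, and $\nu-\mu\to0$ by \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The grid has $O(r^{1/\alpha+1/\beta})$ points in $D(0,r)$, and it lies in $a\bbZ\times\bbR$ if $\alpha$ is an integer. So item~1 implies item~2 by Lemma~\ref{lem:obstructions}.

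Assume item~2, and let $F,G\in\PW_B^1$ satisfy $\abs{F}=\abs{G}$ on $\Lambda$. By \eqref{eq:dictionary}, it suffices to show that they agree up to global phase. No nonzero $\Phi\in\PW_B^1$ vanishes on $\Lambda$: on the discs given by Lemma~\ref{lem:discs} for $V=W=\Phi$, it has only $o(N)$ zeros in $D_{1/2}$. This settles the case in which $F$ and $G$ are linearly dependent.

Suppose that they are independent, and put
\[
U:=F-G,\qquad V:=\rmi(F+G),\qquad W:=U'V-UV',\qquad h:=U/V.
\]
Since $\Im(U\overline V)=\abs{G}^2-\abs{F}^2$, the function $h$ is real at all points of $\Lambda$ where $V\neq0$. Apply Lemma~\ref{lem:discs} to $V$ and $W$. With $Q:=Q_V$, $H:=Q_W$ and $\ell:=\ell_W-2\ell_V$, we have
\begin{equation}\label{eq:derivative}
h'=\rme^\ell H/Q^2\ \text{ on }D_1,\qquad \mu:=\ell'\to\rmi c,\qquad c:=2\tau_V-\tau_W.
\end{equation}

We claim that there is a real number $A$, depending on $R$, such that
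\[
P:=(h-A)\,Q\,\rme^{-\ell}
\]
is moderate on $D_{1/4}$. Note that $P$ is holomorphic for any $A$, because $hQ=U\rme^{-\ell_V}$.

By item~3 of Lemma~\ref{lem:moderate}, there is a circle about $z_0$ with radius in $(\rho/2,3\rho/4)$ on which $\abs{Q}\geq\rme^{-o(N)}$. Let $z_*$ minimise $\Re\ell$ on this circle. Since $\Re\ell$ is nondecreasing along both semicircles starting at $z_*$, integration of \eqref{eq:derivative} gives
\[
\abs{h(z)-h(z_*)}\leq\rme^{o(N)}\lvert\rme^{\ell(z)}\rvert
\]
on the circle. By the maximum principle, $P_0:=(h-h(z_*))Q\rme^{-\ell}$ is moderate on $D_{1/2}$.

It remains to replace $h(z_*)$ by a real number. The set of $z\in D_{1/2}$ with $\Re\ell(z)\leq\inf_{D_{1/4}}\Re\ell$ contains a disc of radius $\rho/8$. By item~4 of Lemma~\ref{lem:moderate}, it contains a point $z_1\in\Lambda$ with $\abs{Q(z_1)}\geq\rme^{-o(N)}$. The number $A:=h(z_1)$ is real, and
\[
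\abs{A-h(z_*)}=\abs{\frac{P_0(z_1)\rme^{\ell(z_1)}}{Q(z_1)}}\leq\rme^{o(N)}\inf_{D_{1/4}}\lvert\rme^\ell\rvert.
\]
This proves the claim.

Differentiating $h-A=\rme^\ell P/Q$ and comparing with \eqref{eq:derivative}, we obtain
\[
H=\mu PQ+P'Q-PQ'.
\]
As $H$ is not negligible, neither is $P$. Moreover, $\rme^\ell P\overline Q$ is real on $\Lambda\cap D_{1/4}$, because it equals $(h-A)\abs{Q}^2$ where $Q\neq0$ and vanishes elsewhere. Lemma~\ref{lem:rigidity} provides $\nu\in\Lambda^\circ$ with $\nu\to\rmi c$ and
\[
\nu=\frac H{PQ}\neq0\quad\text{in }\bbK.
\]
Since $\Lambda^\circ$ is discrete, $\rmi c\in\Lambda^\circ\setminus\{0\}$. Hence $\alpha$ is an integer and $\abs{c}\geq\pi/a$. By Lemma~\ref{lem:wronskian}, this forces $a>1/(4B)$, contrary to item~2.
\end{proof}

\begin{remark}
The proof of uniqueness uses only grid points in the discs $D((1+\rmi)R,R/4)$. Theorem~\ref{thm:main} therefore remains true for the part of $\Lambda$ in the sector $x/2<\omega<2x$, in which every row and every column is finite.
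\end{remark}

\begin{remark}
At the endpoint $a=1/(4B)$, with $\alpha$ an integer, $L^1([-B,B])$ cannot be enlarged to the finite measures on $[-B,B]$. Taking $\psi=1$ in \eqref{eq:example} gives a counterexample.
\end{remark}

We do not characterise general product sets. On the scale of powers, however, none of them can be sparser than the critical power grids.

\begin{theorem}[Optimal trade-off]
Let $p\in[1,\infty]$, $B>0$ and $s,t\in(0,1]$. The following are equivalent:
\begin{enumerate}
\item some product set $X\times\Omega$ with $\abs{X\cap[-r,r]}=O(r^s)$ and $\abs{\Omega\cap[-r,r]}=O(r^t)$, as $r\to\infty$, determines $\PW_B^p$,
\item $s+t\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 implies item~2 by Lemma~\ref{lem:obstructions}. For the converse, apply Theorem~\ref{thm:main} with $\alpha=1/s$, $\beta=1/t$ and $a=1/(4B)$.
\end{proof}

Finally, we return to compactly supported functions.

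\begin{proof}[Proof of Theorem~\ref{thm:simple}]
The map $f\mapsto\calF(f\phi)$ is a linear bijection from $L^p([-B,B])$ onto $\PW_B^p$, and
\[
\calG f(x,\omega)=\rme^{-\pi x^2}\calF(f\phi)(\omega+\rmi x).
\]
In view of \eqref{eq:dictionary}, the points $(k^\beta,aj^\alpha)$ determine $L^p([-B,B])$ precisely when the points $(aj^\alpha,k^\beta)$ determine $\PW_B^p$. Both assertions now follow from Theorem~\ref{thm:main}.
\end{proof}

As in \cite{GL,W}, the results carry over to the images of $L^p([-B,B])$ under fractional Fourier transforms, with the sampling set rotated accordingly.

\end{document}
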